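\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Proportional Justified Representation in Participatory Budgeting:\\ A Pseudo-Polynomial Algorithm and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz, Lee, and Talmon showed that their axiom BPJR-L, proportional justified representation (PJR) for cost utilities, is NP-hard to satisfy, and they gave an efficient rule for a local relaxation. We give a deterministic rule that satisfies BPJR-L exactly, in pseudo-polynomial time for integer costs. More generally, it satisfies PJR for additive integer utilities and arbitrary costs, in time polynomial in the input size and the largest utility. Rounding yields a fully polynomial approximation scheme for BPJR-L that retains the local guarantee. In contrast, extended justified representation for cost utilities is strongly NP-hard to satisfy, as is its ``up to any item'' relaxation when combined with BPJR-L.
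\end{abstract}

\maketitle

\section{Introduction}

\begin{quote}
``[\dots] our reduction does not preclude efficient algorithms in the case that costs are bounded. Hence, it is open whether a pseudopolynomial-time algorithm exists''---~Brill et al.~\cite{BFLMP}.
\end{quote}

\begin{quote}
``[\dots] these limitations imply the need for novel voting rules, substantially differing from all existing voting rules''---~Baharav et al.~\cite{BRT}.
\end{quote}

In participatory budgeting (PB), residents vote on items of different costs, and a set of items is funded subject to a limit $L$. Aziz, Lee, and Talmon~\cite{ALT} proposed the following test of proportionality, called BPJR-L. If a group of voters agrees on a bundle that its share of $L$ can pay for, then at least the cost of that bundle must be spent on items that members of the group approve. They proved that such budgets always exist but are NP-hard to compute. Their main algorithmic result is that a generalization of Phragm\'en's sequential rule, GPseq, satisfies the weaker axiom Local-BPJR-L.

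Later efficient rules satisfy stronger relaxations, in which a group may fall short by the value of one item. But one item can be all that a group asks for, such as a school for a neighborhood. Example~\ref{ex:gap} shows that both GPseq and the Method of Equal Shares can leave half of the electorate with an arbitrarily small fraction of what BPJR-L promises it.

The known hardness proofs do not justify such a loss, since they use a single voter and exponentially large costs. There is, however, a second obstacle. Finding an underrepresented group is NP-hard even with unit costs~\cite{AEHLSS}, so we cannot simply look for violations and repair them. We show that a budget which violates the axiom can be improved without finding the group concerned.

\paragraph{Contributions}
We introduce a deterministic rule, \textsc{Sweep}, that outputs an exhaustive BPJR-L budget for any number of voters. It runs in pseudo-polynomial time for integer costs, and in polynomial time if the number of distinct costs is constant. The same rule satisfies exact PJR for additive utilities and arbitrary costs, in polynomial time if the utilities are polynomially bounded integers (Proposition~\ref{prop:main}).

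For arbitrary costs we obtain an algorithm whose running time is polynomial in the input size and $1/\eps$ (Proposition~\ref{prop:fptas}). It satisfies Local-BPJR-L and the later strengthening PJR-x. In addition, every group receives a $1-\eps$ fraction of what BPJR-L promises, and falls short by less than an $\eps$ fraction of a \emph{single voter's} share.

We then show that, unless $\mathrm{P}=\mathrm{NP}$, no pseudo-polynomial rule combines BPJR-L with EJR-x, the guarantee of the Method of Equal Shares (Proposition~\ref{prop:ejr}). In particular, extended justified representation (EJR) for cost utilities is strongly NP-hard to satisfy. Brill et al.\ asked the question quoted above for EJR, and their reduction also covers PJR. For cost utilities the answer is thus negative for EJR and positive for PJR. Finally, we prove the conjecture of Aziz, Lee, and Talmon that computing an exhaustive BPJR-W budget is NP-hard (Proposition~\ref{prop:w}). Table~\ref{table:summary} gives an overview.

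\subsection{Related Work}

Peters et al.~\cite{PPS} show that EJR budgets exist for all additive utilities, by an exponential-time rule, and that the Method of Equal Shares (MES) satisfies EJR up to one item. Los et al.~\cite{LCG} define PJR for additive utilities. Brill et al.~\cite{BFLMP} strengthen Local-BPJR-L to PJR-x, which several efficient rules satisfy, and prove that MES satisfies EJR-x for cost utilities. Neoh and Teh~\cite{NT} achieve full justified representation (FJR) up to one item in polynomial time. Skowron~\cite{Sko}, building on Becker et al.~\cite{BGP}, proves that the core up to one is non-empty. These relaxations of EJR, FJR, and the core measure the utility of individual voters, which BPJR-L does not, but they allow the loss of an item, which BPJR-L forbids. Rey et al.~\cite{RSM} survey the area.

The work closest to ours is that of Baharav et al.~\cite{BRT}, who study the exact axioms. They give pseudo-polynomial algorithms for a constant number of voter types, and a polynomial-time PJR rule for unit costs. For general electorates they leave the complexity of PJR open even when costs and utilities are bounded by a constant. They also show that no sequential rule satisfies PJR for cost utilities with costs at most three. Our rule is not sequential: it exchanges bundles of unbounded size.

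On the negative side, Baharav et al.\ prove that FJR is strongly NP-hard to satisfy, also for cost utilities. Boehmer et al.~\cite{BDKU} prove strong NP-hardness of EJR for unit costs and additive utilities. This does not cover cost utilities, for which the unit-cost case is tractable. Our reduction shares with those of Baharav et al.\ the use of private items that absorb the whole limit unless a hidden subgraph is exploited. They also point to balanced bicliques as a source of hardness for EJR.

Our rule uses payments in the manner of Phragm\'en's loads~\cite{ALT} and of priceability~\cite{PS}. Kraiczy and Elkind~\cite{KE} previously used local search over budgets with payments, adding one item per step. The walk in Lemma~\ref{lem:complete} is the classical north-west corner rule for transportation problems, and the rounding in Proposition~\ref{prop:fptas} is the standard one for Knapsack~\cite{IK}. The new ingredient is a family of exchanges that can be searched by dynamic programming and contains an improvement whenever PJR fails.

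\section{Preliminaries}

There are items $C=\{c_1,\dots,c_m\}$ with costs $w(c)>0$, a limit $L$, and voters $V=\{1,\dots,n\}$ with ballots $A_i\subseteq C$. All numbers are rational and given in binary. We write $w(T)=\sum_{c\in T}w(c)$. A \emph{budget} $W\subseteq C$ is \emph{feasible} if $w(W)\le L$, and \emph{exhaustive} if $w(W)+w(c)>L$ for all $c\notin W$. Rules must output feasible budgets, and we discard items that cost more than $L$. We call a search problem NP-hard if a polynomial-time algorithm for it would imply $\mathrm{P}=\mathrm{NP}$. It is \emph{strongly} NP-hard if this remains true when all numbers are polynomially bounded integers.

A \emph{claim} is a pair $(S,T)$ with $\emptyset\ne S\subseteq V$, $T\subseteq C$, and $w(T)\le |S|L/n$. It is \emph{cohesive} if $T\subseteq\bigcap_{i\in S}A_i$. The \emph{representation} of $S$ in $W$ is
\[
r_W(S)=w\Big(W\cap\bigcup_{i\in S}A_i\Big).
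\]

\begin{definition}[BPJR-L~\cite{ALT}]
A budget $W$ satisfies \emph{BPJR-L} if $r_W(S)\ge w(T)$ for every cohesive claim $(S,T)$.
\end{definition}

This is the usual restatement of the original definition~\cite{BFLMP}. The original scales the cheapest item to cost one and has a real parameter $\ell\ge 1$, which corresponds to $w(T)$.

\begin{definition}[PJR-x~\cite{BFLMP}]
A budget $W$ satisfies \emph{PJR-x} if $r_W(S)+w(c)>w(T)$ for every cohesive claim $(S,T)$ and every $c\in T\setminus W$.
\end{definition}

\emph{Local-BPJR-L}~\cite{ALT} forbids cohesive claims $(S,T)$ in which $W\cap\bigcup_{i\in S}A_i\subsetneq T$ and, for some $\ell\le |S|L/n$, the bundle $T$ is a most expensive subset of $\bigcap_{i\in S}A_i$ of cost at most $\ell$. Such a claim contains an item $c\notin W$ with $r_W(S)+w(c)\le w(T)$. Hence PJR-x implies Local-BPJR-L.

\begin{definition}[EJR and EJR-x~\cite{PPS,BFLMP}]
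A budget $W$ satisfies \emph{EJR} if for every cohesive claim $(S,T)$ some $i\in S$ has $w(A_i\cap W)\ge w(T)$. It satisfies \emph{EJR-x} if for every cohesive claim $(S,T)$ some $i\in S$ has $w(A_i\cap W)+w(c)>w(T)$ for all $c\in T\setminus W$.
\end{definition}

EJR implies both BPJR-L and EJR-x, and each of these implies PJR-x.

\paragraph{Additive Utilities}
In a more general model, each voter $i$ assigns a utility $u_i(c)\ge0$ to each item $c$.

\begin{definition}[PJR~\cite{LCG,BRT}]
A budget $W$ satisfies \emph{PJR for $u$} if every claim $(S,T)$ satisfies
\begin{equation}\label{eq:pjr}
\sum_{c\in W}\max_{i\in S}u_i(c)\ \ge\ \sum_{c\in T}\min_{i\in S}u_i(c).
\end{equation}
\end{definition}

BPJR-L is PJR for \emph{cost utilities}, where $u_i(c)=w(c)$ if $c\in A_i$ and $u_i(c)=0$ otherwise. Adding items to $W$ preserves~\eqref{eq:pjr}.

A \emph{level} of an item $c$ is a positive number among $u_1(c),\dots,u_n(c)$. Let $\sigma$ be the number of distinct sums $\sum_{c\in X}\alpha_c$, where $X\subseteq C$ and each $\alpha_c$ is a level of $c$. If the utilities are integers not exceeding $U$, then $\sigma\le mU+1$. If they take at most $d$ distinct positive values, then $\sigma\le(m+1)^d$.

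\section{Computing Proportional Budgets}

We first present the exact rule and then the approximation scheme. The last two subsections contain the hardness results.

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Requirement & Polynomially bounded integers & Binary numbers\\
\midrule
Local-BPJR-L, PJR-x & P~\cite{ALT,BFLMP} & P~\cite{ALT,BFLMP}\\
BPJR-L & P (Prop.~\ref{prop:main}) & NP-h~\cite{ALT}\\
 & & FPTAS (Prop.~\ref{prop:fptas})\\
PJR, additive utilities & P (Prop.~\ref{prop:main}) & NP-h~\cite{ALT}\\
Exhaustive BPJR-W & P (Prop.~\ref{prop:main}) & NP-h (Prop.~\ref{prop:w})\\
\midrule
EJR-x & P~\cite{BFLMP} & P~\cite{BFLMP}\\
BPJR-L and EJR-x & NP-h (Prop.~\ref{prop:ejr}) & NP-h~\cite{ALT}\\
EJR & NP-h (Prop.~\ref{prop:ejr}) & NP-h~\cite{BFLMP}\\
\bottomrule
\end{tabular}
\caption{Complexity of computing a budget that meets each requirement. NP-h stands for NP-hard and FPTAS for a fully polynomial approximation scheme. Rows concern cost utilities unless stated otherwise.}
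\label{table:summary}
\end{table}

\subsection{BPJR}

We begin with an example of how much the relaxed axioms can give away.

\begin{example}\label{ex:gap}
Let $M\ge2$ and $L=2M$. There are items $a,b,e$ with $w(a)=w(b)=M$ and $w(e)=1$, and two voters with
\[
A_1=\{a,e\},\qquad A_2=\{b,e\}.
\]
GPseq and MES both select $e$ first, after which only one of $a,b$ fits. However the budget is completed, some voter has representation $1$ while holding a cohesive claim of cost $M$. The budget $\{a,e\}$ nevertheless satisfies EJR-x. The only feasible BPJR-L budget is $\{a,b\}$.
\end{example}

Our rule must therefore be able to undo purchases. We describe it for additive utilities. It maintains a \emph{funding} $(W,x)$, that is, a budget $W$ with payments $x_{c,i}\ge0$ such that $x_{c,i}=0$ whenever $u_i(c)=0$, and
\[
\sum_{i\in V}x_{c,i}=w(c)\quad(c\in W),\qquad \sum_{c\in W}x_{c,i}\le L/n\quad(i\in V).
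\]
The budget of a funding is feasible. The \emph{value} of $c\in W$ and the \emph{potential} of the funding are
\[
v(c)=\min\{u_i(c):x_{c,i}>0\},\qquad \Phi(W,x)=\sum_{c\in W}v(c).
\]

Write $W=\{e_1,\dots,e_q\}$, and divide the voters' money into \emph{pots} $0,1,\dots,q$. For $k\ge1$, pot $k$ holds the payments for $e_k$, so voter $i$ owns $p_{k,i}=x_{e_k,i}$ in it. Pot $0$ holds the unspent money $p_{0,i}=L/n-\sum_{c\in W}x_{c,i}$. A voter $i$ is \emph{eligible} for item $c$ at level $\alpha$ if $u_i(c)\ge\alpha$. The eligible money in pot $k$ is
\[
D_k(c,\alpha)=\sum_{i\,:\,u_i(c)\ge\alpha}p_{k,i}.
\]

Informally, we pass through the unselected items and the pots, both in increasing order, and pay for the current item from the current pot. Opening pot $k\ge1$ means giving up $e_k$. Because nothing is visited twice, we need not remember which items and pots were used. Nor do we remember who paid. We keep one number, the load, which bounds the money taken from the current pot plus the unpaid cost of the current item.

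\begin{definition}[Sweep]
A \emph{state} is a tuple $(j,\alpha,k,g;z)$, where $c_j\notin W$, $\alpha$ is a level of $c_j$, $k$ is a pot, and the numbers $g$ and $z$ are the \emph{gain} and the \emph{load}. The state is \emph{covered} if $z\le D_k(c_j,\alpha)$. A \emph{sweep} is a sequence of states that starts at a state $(j,\alpha,0,\alpha;w(c_j))$ and continues by moves of two kinds.
\begin{itemize}
\item An \emph{item move}, allowed only from a covered state, chooses $j'>j$ with $c_{j'}\notin W$ and a level $\alpha'$ of $c_{j'}$. It leads to
\[
\big(j',\alpha',k,\ g+\alpha';\ z+w(c_{j'})\big).
\]
\item A \emph{pot move} chooses a pot $k'>k$. It leads to
\[
\big(j,\alpha,k',\ g-v(e_{k'});\ \max\{0,\,z-D_k(c_j,\alpha)\}\big).
\]
\end{itemize}
A sweep is \emph{improving} if its last state is covered and has positive gain.
\end{definition}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\REQUIRE $(V,C,w,L,u)$
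\ENSURE a budget $W$
\STATE Let $(W,x)$ be the funding with $W=\emptyset$
\WHILE{$(W,x)$ has an improving sweep (Lemma~\ref{lem:search})}
\STATE Replace $(W,x)$ by the funding given by Lemma~\ref{lem:sound}
\ENDWHILE
\WHILE{some $c\notin W$ has $w(W)+w(c)\le L$}
\STATE $W\leftarrow W\cup\{c\}$
\ENDWHILE
\RETURN $W$
\end{algorithmic}
\caption{The rule \textsc{Sweep}.}
\label{alg:sweep}
\end{algorithm}

The rule is given in Algorithm~\ref{alg:sweep}. We show that an improving sweep raises the potential, that one exists whenever PJR fails, and that one can be found efficiently.

\begin{lemma}\label{lem:sound}
Given a funding $(W,x)$ and an improving sweep with final gain $g$, we can compute in polynomial time a funding of potential at least $\Phi(W,x)+g$.
\end{lemma}

\begin{proof}
Let $X$ be the set of items that the sweep visits, and let $Y$ consist of the items $e_k$ whose pots it visits. We fund $(W\setminus Y)\cup X$. The items of $W\setminus Y$ keep their payments. To pay for $X$, we follow the sweep. In each state we \emph{collect} money for the current item from the current pot, taking it from the eligible voters one after another, until the item is paid for or no eligible money is left in the pot.

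Let $t$ be the amount taken from the current pot so far, and let $y$ be the unpaid cost of the current item. We claim that, on arrival at a state with load $z$, all earlier items are paid for and
\begin{equation}\label{eq:inv}
t+y\le z.
\end{equation}
In the first state, $t=0$ and $y=z$. Suppose the claim holds on arrival at $(j,\alpha,k,g';z)$, and put $D=D_k(c_j,\alpha)$. At least $D-t$ eligible money remains in the pot. Collecting does not change $t+y$, and it leaves an unpaid cost of at most
\begin{equation}\label{eq:left}
\max\{0,\,y-(D-t)\}\le\max\{0,\,z-D\}.
\end{equation}
If an item move follows, the state is covered, so the current item is now paid for by~\eqref{eq:left}. Both sides of~\eqref{eq:inv} then grow by the cost of the next item. If a pot move follows, the new pot is untouched, so $t$ becomes $0$, and~\eqref{eq:left} gives~\eqref{eq:inv} for the new state. This proves the claim. The last state is covered, so the last item is paid for as well.

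The payments for $X$ use only money from pot $0$ and the pots of $Y$, so no voter spends more than $L/n$. Each item of $X$ is paid for by eligible voters, so its value is at least its level in the sweep. The potential therefore grows by at least the sum of these levels minus $\sum_{e\in Y}v(e)$, which equals $g$.
\end{proof}

The next lemma explains why fixing the order of items and pots loses nothing. All the money of a violating group is eligible for all the items it asks for, so it can be assigned to them in any order.

\begin{lemma}\label{lem:complete}
If $(W,x)$ is a funding and $W$ violates PJR for $u$, then there is an improving sweep.
\end{lemma}

\begin{proof}
Let the claim $(S,T)$ violate~\eqref{eq:pjr}, and write $\alpha(c)=\min_{i\in S}u_i(c)$. Define
\[
X=\{c\in T\setminus W:\alpha(c)>0\},\qquad
K=\Big\{k\ge1: e_k\notin T,\ \sum_{i\in S}p_{k,i}>0\Big\}.
\]
For $k\in K$ some member of $S$ pays for $e_k$, so $v(e_k)\le\max_{i\in S}u_i(e_k)$. Each item of $T\cap W$ contributes at least as much to the left side of~\eqref{eq:pjr} as to the right side. Hence
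\begin{equation}\label{eq:gain}
\sum_{k\in K}v(e_k)\le\sum_{c\in W\setminus T}\max_{i\in S}u_i(c)<\sum_{c\in X}\alpha(c).
\end{equation}
In particular, $X\neq\emptyset$. List $X$ as $a_1,\dots,a_r$ in the order of $C$, and list $\{0\}\cup K$ as $0=k_0<\dots<k_t$. Let $s_h$ be the money that $S$ owns in pot $k_h$. All other money of $S$ pays for items in $T\cap W$, so
\begin{equation}\label{eq:money}
s_0+\dots+s_t\ge |S|L/n-w(T\cap W)\ge w(T\setminus W)\ge w(X).
\end{equation}
Every member of $S$ is eligible for $a_f$ at level $\alpha(a_f)$, so
\begin{equation}\label{eq:eligible}
D_{k_h}(a_f,\alpha(a_f))\ge s_h\qquad\text{for all $f$ and $h$.}
\end{equation}

Say that a sweep is at position $(f,h)$ if its current item is $a_f$, at level $\alpha(a_f)$, and its current pot is $k_h$. We build a sweep whose load at position $(f,h)$ is at most
\[
Z(f,h)=\sum_{f'\le f}w(a_{f'})-\sum_{h'<h}s_{h'}.
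\]
We start at $(1,0)$, where the load is $Z(1,0)$. At position $(f,h)$ there are two cases.

First, suppose $Z(f,h)\le s_h$. The state is covered by~\eqref{eq:eligible}. If $f=r$, we stop. Otherwise we make an item move to $(f+1,h)$, which adds $w(a_{f+1})$ to both the load and $Z$.

Second, suppose $Z(f,h)>s_h$. Then $h<t$, because~\eqref{eq:money} gives $Z(f,t)\le s_t$. We make a pot move to $(f,h+1)$. By~\eqref{eq:eligible}, the new load is at most $\max\{0,Z(f,h)-s_h\}=Z(f,h+1)$.

Each move increases $f+h$, so we eventually stop, in a covered state. The sweep has visited all of $X$ and only pots in $\{0\}\cup K$. Its gain is positive by~\eqref{eq:gain}.
\end{proof}

\begin{lemma}\label{lem:search}
Given a funding, we can find an improving sweep, or determine that none exists, with a number of arithmetic operations polynomial in $n$, $m$, and $\sigma$.
\end{lemma}

\begin{proof}
Call $(j,\alpha,k,g)$ the \emph{label} of the state $(j,\alpha,k,g;z)$. Every value $v(e)$ is a level of $e$, so every gain is a difference of two of the sums counted by $\sigma$. Thus at most $mn(m+1)\sigma^2$ labels occur in sweeps, and each state allows at most $mn+m$ moves.

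We keep a table that stores, for each label reached, the least load found and a pointer to the preceding label. We first enter all starting states. We then process the stored labels in increasing order of $j+k$, apply every allowed move to the stored state, and update the table. Every move increases $j+k$, so an entry is final when it is processed. Each entry is the last state of a sweep, which the pointers recover.

Conversely, if some sweep ends in $(j,\alpha,k,g;z)$, then the table stores this label with a load of at most $z$. This follows by induction on the length of the sweep. Indeed, lowering the load keeps a covered state covered, and in both kinds of move the new label does not depend on $z$, while the new load is non-decreasing in $z$. So an improving sweep exists if and only if some stored state is covered and has positive gain.
\end{proof}

We can now prove our main result.

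\begin{proposition}\label{prop:main}
For all additive utilities $u$ and all costs, \textsc{Sweep} outputs a feasible, exhaustive budget that satisfies PJR for $u$, in time polynomial in the input size and $\sigma$. In particular:
\begin{enumerate}
\item[(i)] For integer utilities not exceeding $U$, the running time is polynomial in the input size and $U$.
\item[(ii)] An exhaustive BPJR-L budget can be computed in time polynomial in the input size and $L$ if the costs are integers, and in polynomial time if the number of distinct costs is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
The potential is always one of the sums counted by $\sigma$, and by Lemma~\ref{lem:sound} it increases in each iteration of the first loop. That loop therefore has at most $\sigma$ iterations. When it ends, $W$ is feasible, and it satisfies PJR by Lemma~\ref{lem:complete}. The second loop preserves both properties and makes $W$ exhaustive.

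Lemmas~\ref{lem:sound} and~\ref{lem:search} bound the number of operations per iteration, so it remains to bound the size of the numbers. Let $\Delta$ be the product of the denominators of $L$ and of the costs. Payments and loads arise from $L/n$ and the costs by addition, subtraction, minima, and maxima. They are thus multiples of $1/(n\Delta)$, and they lie between $0$ and $\max\{L,w(C)\}$. Gains are signed sums of at most $m$ utilities. All numbers therefore have polynomial length.

Statements (i) and (ii) follow from the bounds on $\sigma$ in the preliminaries, since cost utilities are at most $L$.
\end{proof}

\begin{remark}
Testing PJR is coNP-complete even for unit costs and approval utilities~\cite{AEHLSS}. This is consistent with Lemmas~\ref{lem:complete} and~\ref{lem:search}, because an improving sweep may also exist when PJR holds. The absence of improving sweeps is only a sufficient condition for PJR, but it is one that can always be reached.
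\end{remark}

\subsection{Approximate BPJR and Local-BPJR}

With costs in binary, BPJR-L is NP-hard to satisfy~\cite{ALT}, so a polynomial-time rule must allow some loss unless $\mathrm{P}=\mathrm{NP}$. The loss can be made very small. We round the utilities and leave the costs as they are, so the limit and the set of claims are unaffected.

\begin{proposition}\label{prop:fptas}
For approval ballots, arbitrary costs, and rational $\eps\in(0,1)$, we can compute, in time polynomial in the input size and $1/\eps$, a feasible, exhaustive budget $W$ such that every cohesive claim $(S,T)$ satisfies:
\begin{enumerate}
\item[(i)] $r_W(S)+w(c)>|S|L/n$ for every $c\in\big(\bigcap_{i\in S}A_i\big)\setminus W$;
\item[(ii)] $r_W(S)\ge w(T)-\eps L/(2n)$;
\item[(iii)] $r_W(S)\ge(1-\eps)\,w(T)$.
\end{enumerate}
By (i), the budget satisfies PJR-x and Local-BPJR-L.
\end{proposition}

\begin{proof}
Let $\eta=\eps L/(2nm)$ and $\rho(c)=\lceil w(c)/\eta\rceil$. Run \textsc{Sweep} with $u_i(c)=\rho(c)$ for $c\in A_i$ and $u_i(c)=0$ otherwise. Since $1\le\rho(c)\le\lceil2nm/\eps\rceil$, Proposition~\ref{prop:main} gives the running time. Let $(W^\circ,x)$ be the funding at the end of the first loop, and let $W\supseteq W^\circ$ be the output.

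For (i), let $c\notin W$ be approved by all of $S$. The sweep that consists only of the starting state for $c$ has positive gain but is not improving, so $D_0(c,\rho(c))<w(c)$. Members of $S$ pay only for items of $W^\circ$ that they approve, so together they spend at most $r_W(S)$. Therefore
\[
|S|L/n-r_W(S)\le D_0(c,\rho(c))<w(c).
\]

For (ii), let $W'=W\cap\bigcup_{i\in S}A_i$. PJR for $u$ gives $\sum_{c\in W'}\rho(c)\ge\sum_{c\in T}\rho(c)$. Since $w(c)\le\eta\rho(c)\le w(c)+\eta$, we obtain $w(W')+m\eta\ge w(T)$, which is (ii).

For (iii), we may assume that $r_W(S)<w(T)$. Then there is an item $c\in T\setminus W$, and (i) gives
\[
2w(T)>r_W(S)+w(c)>L/n.
\]
Hence $\eps L/(2n)<\eps\,w(T)$, and (iii) follows from (ii).
\end{proof}

\subsection{BPJR and EJR}

With polynomially bounded integer costs, BPJR-L and EJR-x can now each be satisfied in polynomial time. A budget that satisfies both always exists, because an EJR budget does~\cite{PPS}. It is nevertheless hard to find one.

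\begin{proposition}\label{prop:ejr}
Computing a budget that satisfies both BPJR-L and EJR-x is strongly NP-hard, even with only four distinct costs. The same therefore holds for EJR with cost utilities.
\end{proposition}

\begin{proof}
We use the NP-complete problem Balanced Complete Bipartite Subgraph~\cite[GT24]{GJ}. Given a bipartite graph with sides $P$ and $Q$ and an integer $k$, it asks whether there are $k$-element sets $P'\subseteq P$ and $Q'\subseteq Q$ with all edges between them present. We call such a pair a biclique, and we may assume $2\le k\le|Q|$. Put
\[
a=|Q|+2,\qquad N=ka+|Q|-k,\qquad b=N+k+1,\qquad h=(k-1)a+1.
\]
There are $N$ \emph{central} voters, namely the vertices of $Q$ and $ka-k$ \emph{extra} voters. Each central voter $i$ has her own set $H_i$ of $h$ \emph{helpers}. Thus $n=N(h+1)$. We set $L=nb$, so each voter's share is $b$. The items are as follows.
\begin{itemize}
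\item Each $p\in P$ is an item of cost $ab-1$, approved by its neighbors in $Q$ and by all extra voters.
\item A set $E_0$ of $b$ items of cost $1$ is approved by all central voters.
\item Each central voter $i$ has a \emph{gadget}. It consists of an item $f_i$ of cost $hb$, an item $f'_i$ of cost $(h+1)b-1$, and a set $E_i$ of $b$ items of cost $1$. The helpers in $H_i$ approve the whole gadget. Voter $i$ approves $f'_i$ and $E_i$, but not $f_i$.
\end{itemize}
There are four distinct costs, and all numbers are polynomially bounded integers.

Let $W$ be feasible and satisfy BPJR-L and EJR-x. Call a central voter \emph{full} if she approves at least $k$ items of $W\cap P$, and let $F$ be the number of full voters. We show that the graph has a biclique if and only if $F>0$.

Let $s_i$ be the amount that $W$ spends on the gadget of $i$, and let $s_0=w(W\cap(P\cup E_0))$. BPJR-L, applied to $(H_i,\{f_i\})$, gives $s_i\ge hb$. Hence $s_0\le Nb$. Since
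\[
(k+1)(ab-1)-Nb=(k+2)b-(k+1)>0,
\]
we have $|W\cap P|\le k$.

Next we show that $s_i\ge(h+1)b-1$ whenever $i$ is not full. Suppose otherwise. Then $f'_i\notin W$. As $s_i\ge hb>w(E_i)$, we have $f_i\in W$, and so some $e\in E_i$ is not in $W$. Consider the cohesive claim $(H_i\cup\{i\},\{f'_i,e\})$, whose bundle costs $(h+1)b$. Each helper has utility $s_i<(h+1)b$. Voter $i$ has utility at most
\[
(k-1)(ab-1)+2b<(h+1)b.
\]
Utilities are integers, so adding $e$ takes none of these voters above $(h+1)b$. This contradicts EJR-x. Summing over all gadgets, we conclude that
\begin{equation}\label{eq:s0}
s_0\le L-Fhb-(N-F)\big((h+1)b-1\big)\le Fb+N.
\end{equation}

Suppose $F>0$. Then $|W\cap P|=k$, and every full voter approves all of $W\cap P$. By~\eqref{eq:s0} we have $k(ab-1)\le Fb+N$, that is, $(ka-F)b\le N+k<b$. Thus $F\ge ka$, and at least $k$ full voters belong to $Q$. Any $k$ of them form a biclique with $W\cap P$.

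Suppose $F=0$. By~\eqref{eq:s0} we have $s_0\le N<b$, so some $e\in E_0$ is not in $W$. The utility of any central voter $i$ is at most
\begin{align*}
s_0+s_i&\le L-(N-1)\big((h+1)b-1\big)\\
&<(h+2)b&&\text{since $N<b$,}\\
&\le(ka-1)b&&\text{since $a\ge4$,}\\
&<k(ab-1)&&\text{since $k<b$.}
\end{align*}
If there were a biclique $(P',Q')$, let $S$ consist of $Q'$ and the extra voters, and let $T=P'\cup\{e\}$. Then $|S|=ka$ and $w(T)=k(ab-1)+1\le kab$, so $(S,T)$ would be a cohesive claim. Adding $e$ takes no member of $S$ above $w(T)$, contradicting EJR-x. So there is no biclique.
\end{proof}

\begin{remark}
With integer costs and $\eps<1/L$, receiving a $1-\eps$ fraction of $w(T)$ is the same as receiving $w(T)$. Unless $\mathrm{P}=\mathrm{NP}$, it follows that EJR-x cannot be added to the guarantees of Proposition~\ref{prop:fptas}, and that EJR for cost utilities has no fully polynomial approximation scheme.
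\end{remark}

\subsection{W-variants}

Aziz, Lee, and Talmon also consider axioms in which shares are computed from the amount actually spent.

\begin{definition}[BPJR-W~\cite{ALT}]
A budget $W$ satisfies \emph{BPJR-W} if $r_W(S)\ge w(T)$ whenever $S\neq\emptyset$, $T\subseteq\bigcap_{i\in S}A_i$, and $w(T)\le|S|\,w(W)/n$.
\end{definition}

Every feasible BPJR-L budget satisfies BPJR-W. For integer costs, Proposition~\ref{prop:main} thus yields an exhaustive BPJR-W budget in pseudo-polynomial time. We now confirm the conjecture of~\cite{ALT} that the problem is NP-hard in general. The difficulty is that spending less also lowers every share. We counter this with items whose costs approach the target geometrically.

\begin{proposition}\label{prop:w}
Computing an exhaustive BPJR-W budget is NP-hard.
\end{proposition}

\begin{proof}
In the NP-complete problem Partition~\cite{GJ}, we are given positive integers of total $2B$ and must decide whether some of them add up to the integer $B$. After scaling, $B$ and all the given integers are multiples of $4$. Let $J\ge1$ be the largest integer with $2^J\le B/2$. Put $b=B+1$, $n=J+7$, $L=nb$, and $\gamma_j=2^j-1$ for $1\le j\le J$.

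Voter $1$ approves one item for each given integer, with that integer as its cost. For $2\le j\le J$ she also approves a \emph{ladder item} of cost $b-\gamma_j$. Each ladder item costs more than $b/2$ and less than $B$, and its cost is $2$ modulo $4$. The total $Z=w(A_1)$ satisfies
\[
b<2B\le Z\le(J+1)B<(n-1)b.
\]
Voters $2,\dots,n$ approve only two further items, $d$ of cost $(n-1)b$ and $d'$ of cost $L-Z$. Note that $b<w(d')<w(d)$, so $d$ and $d'$ do not fit together.

Let $W$ be a feasible, exhaustive BPJR-W budget. The items other than $d$ cost exactly $L$ in total. If $d\notin W$, exhaustiveness forces all of them into $W$. Then $w(W)=L$, and voters $2,\dots,n$ with $T=\{d\}$ violate BPJR-W. Hence $d\in W$ and $d'\notin W$. The amount $y=w(W\cap A_1)$ is even and at most $b$, so $y\le B$. We show that $y=B$ if and only if the Partition instance has a solution.

Suppose $y=B$. At most one ladder item fits, and by considering costs modulo $4$ we see that $W$ contains none. So $W\cap A_1$ is a solution.

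Conversely, suppose that there is a solution and that $y<B$. Since $b-\gamma_1=B$, voter $1$ approves a bundle of cost $b-\gamma_j$ for every $1\le j\le J$. Let $\gamma=b-y>\gamma_1$, and let $j\le J$ be the largest index with $\gamma_j<\gamma$. If $j<J$, then $\gamma\le\gamma_{j+1}\le3\gamma_j$. If $j=J$, then $\gamma\le B+1\le2^{J+2}\le8\gamma_j$. In both cases $\gamma\le n\gamma_j$, and therefore
\[
y<b-\gamma_j\le b-\gamma/n=w(W)/n.
\]
So voter $1$ alone witnesses a violation of BPJR-W, a contradiction.
\end{proof}

\section{Conclusions}

Local-BPJR-L was introduced because BPJR-L is NP-hard to satisfy. We have shown that this hardness comes only from large numbers. The full axiom can be satisfied in pseudo-polynomial time, and it can be approximated to any inverse-polynomial accuracy in polynomial time without giving up the local guarantee. For EJR the hardness persists with polynomially bounded costs. Thus PJR and EJR, which are both tractable in approval-based committee voting, differ in complexity for cost utilities unless $\mathrm{P}=\mathrm{NP}$.

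Several questions remain. We do not know whether PJR is tractable for utilities in binary and small non-unit costs, since our bound on the number of iterations depends on the utilities. Proposition~\ref{prop:ejr} also leaves open whether BPJR-L can be combined in pseudo-polynomial time with EJR up to \emph{one} item. Finally, we have not optimized the running time of \textsc{Sweep}, and it would be useful to evaluate the rule on real elections.

\end{document}
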